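# Sharp regularity estimate for strong solutions of the Riesz tempered fractional problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the tempered fractional Laplacian of order $1<\alpha<2$, and let $\Omega\subset\mathbb R^n$ be an interval, a box, a ball, or any product of balls. For $u\in H^\alpha(\mathbb R^n)$ vanishing outside $\Omega$ and $\sigma\ge0$, we prove that
$$\|(L+\sigma)u\|_{L^2(\mathbb R^n)}\le |\cos(\pi\alpha/2)|^{-1}\|(L+\sigma)u\|_{L^2(\Omega)}.$$
The constant is the best possible for every such domain, every tempering parameter and every $\sigma$. In particular, it does not depend on the time step of an implicit scheme. The inequality comes from a principle that needs no scale invariance. Let $\phi$ be a complete Bernstein function whose argument in the upper half-plane is at most $\pi\vartheta<\pi/2$. Then the inequality holds with constant $1/\cos(\pi\vartheta)$ for $-\Delta\,\phi(-\Delta)^{-1}$ on products of balls, and for $\phi(-\Delta)$ on all convex domains. In the second case it covers every weak solution with $L^2$ data. For the tempered problem on an interval, the data that produce strong solutions form a closed subspace of codimension two.

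**Key words.** tempered fractional derivative, strong solution, regularity estimate, best constant, complete Bernstein function

## 1. Introduction

Lévy flights have infinite variance. Damping their jump density by $e^{-\lambda|x|}$ makes all moments finite and leads to the tempered fractional diffusion equation [3]. An implicit time step for this equation is a problem of the form
$$Lu+\sigma u=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Omega^c=\mathbb R^n\setminus\Omega, \tag{1.1}$$
where $\sigma\ge0$ grows like the reciprocal of the step $\tau$. The tempered fractional Laplacian [6] is
$$Lu(x)=c_{n,\alpha}\,\mathrm{p.v.}\!\int_{\mathbb R^n}\frac{u(x)-u(y)}{|x-y|^{n+\alpha}}\,e^{-\lambda|x-y|}\,dy,\qquad 1<\alpha<2,\quad\lambda\ge0. \tag{1.2}$$
It is normalized so that its symbol is $|\xi|^\alpha$ when $\lambda=0$. For $n=1$, the operator $-L$ is the Riesz tempered derivative, and $L$ has the symbol
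$$\psi(\xi)=2\kappa_\alpha\big[\lambda^\alpha-\operatorname{Re}(\lambda+i\xi)^\alpha\big],\qquad \kappa_\alpha=-\frac1{2\cos(\pi\alpha/2)}. \tag{1.3}$$
We call a solution of (1.1) *strong* if it belongs to $H^\alpha(\mathbb R^n)$.

Chen, Bu, Qi and Wang [4, Lemma 3.5] base their finite element and multigrid analysis on an estimate $\|u\|_{H^\alpha(\Omega)}\le C\|g\|_{L^2(\Omega)}$, stated for solutions in $H^\alpha(\Omega)$ on an interval. Their argument evaluates $\|Lu\|_{L^2(\Omega)}$ by Parseval's formula. That formula gives $\|Lu\|_{L^2(\mathbb R)}$ instead. The two norms differ, because $Lu$ does not vanish outside $\Omega$, and the equation does not prescribe it there.

This suggests a question. *How much larger can the second norm be, and does the answer depend on the tempering or on the time step?* We show that on an interval, and on any product of balls, every strong solution satisfies
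$$\|(L+\sigma)u\|_{L^2(\mathbb R^n)}\le 2\kappa_\alpha\,\|g\|_{L^2(\Omega)}. \tag{1.4}$$
The constant $2\kappa_\alpha$ is optimal for each choice of the domain, $\lambda$ and $\sigma$. Thus the estimate of [4] is true, and its hypothesis $\sigma\ge3\lambda^\alpha$ is unnecessary, although the identification of the two norms is false.

Much is known about weak solutions of fractional Dirichlet problems. Full regularity was a hypothesis in the finite element theory of Ervin and Roop [11]. The boundary singularity that obstructs it is described in [9, 10, 13, 17], and the self-adjoint realizations of the fractional Laplacian on an interval are studied in [1]. Estimates for that operator on Lipschitz domains are given in [2, 5], and weighted estimates for stable operators in [7]. These estimates concern homogeneous or elliptic pseudodifferential operators, and their constants depend on the domain or are not explicit. The classical model for a domain-independent constant is the Miranda–Talenti inequality for the Laplacian on convex domains [12, Chapter 3].

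On a half-line, a bound like (1.4) is a Hankel operator estimate of Helson–Szegő type [14], and the Wiener–Hopf factors of complete Bernstein functions are available [15]. An interval has two ends, however. Adding the two half-line bounds gives $\|Lu\|_{L^2(\Omega^c)}\le\sqrt2\sin(\pi\alpha/2)\|Lu\|_{L^2(\mathbb R)}$, which says nothing for $\alpha\le3/2$. Tempering also destroys the scaling and inversion symmetries of the fractional Laplacian. We know of no earlier sharp estimate for the tempered operator on a bounded domain.

Our method deforms the operator into a local one and follows the angle between its output and $L^2(\Omega)$. At each small step we restore the support of the function by taking a minimum of two one-sided convolutions. Positivity and convexity bound the cost of this correction exactly. The method applies to a whole class of non-homogeneous operators (Theorems 3.3 and 3.5). Three of its ingredients are borrowed: averaging over lines, as in [16]; averaging over Gaussian directions, as in [18]; and Bochner's identity for nonlocal operators in a ball, as in [8].

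Section 2 collects the facts about symbols that we need. Section 3 proves the general estimates. Section 4 derives (1.4), proves its optimality, and identifies the strong solutions on an interval. Section 5 treats other operators, and Section 6 states what remains open.

## 2. Preliminaries

We write $A=-\Delta$, $\|\cdot\|=\|\cdot\|_{L^2(\mathbb R^n)}$ and $\|\cdot\|_E=\|\cdot\|_{L^2(E)}$. The Fourier transform is unitary, and $\partial_x$ has symbol $i\xi$. All our operators preserve real functions, so we may take functions to be real.

The set $\Omega$ is always open and convex. The space $\widetilde H^\nu(\Omega)$ consists of the functions in $H^\nu(\mathbb R^n)$ that vanish outside $\Omega$. It is the closure of $C_0^\infty(\Omega)$.

### 2.1. Complete Bernstein functions in a sector

For $0<\vartheta\le1$, let $\mathcal B_\vartheta$ be the set of functions $\phi$ that are holomorphic and nonzero on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and satisfy
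$$0\le\arg\phi(z)\le\pi\vartheta\qquad\text{for }\operatorname{Im}z>0 .$$
Thus $\mathcal B_1$ is the set of nonzero complete Bernstein functions.

**Lemma 2.1** ([19, Theorems 6.2 and 6.10]). *Every $f\in\mathcal B_1$ has the form*
$$f(z)=c_0+c_1z+\int_{(0,\infty)}\frac{z}{z+t}\,\mu(dt),\qquad c_0,c_1\ge0,\quad \mu\ge0,\quad\int\frac{\mu(dt)}{1+t}<\infty. \tag{2.1}$$
*Moreover, $\phi\in\mathcal B_\vartheta$ if and only if $\phi(1)>0$ and*
$$\phi(z)=\phi(1)\exp\int_0^\infty\Big(\frac1{1+t}-\frac1{z+t}\Big)\eta(t)\,dt\qquad\text{with }0\le\eta\le\vartheta. \tag{2.2}$$

The second statement is the cited theorem applied to $\phi^{1/\vartheta}$. The density $\eta\equiv1$ gives the function $z$.

From now on $0<\vartheta<1/2$. We call a measurable function $\eta$ *admissible* if $0\le\eta\le\vartheta$ and $\eta$ vanishes outside a compact subset of $(0,\infty)$. For such $\eta$, put
$$\beta(z)=\int_0^\infty\frac{\eta(t)}{t+z}\,dt,\qquad K=\beta(A).$$
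Then $K$ is convolution with a nonnegative integrable kernel, and $0\le\beta\le\beta(0)<\infty$ on $[0,\infty)$. The densities $s\eta$ and $1-s\eta$ in (2.2) show that
$$e^{-s\beta(z)}\in\mathcal B_1\quad\text{and}\quad z\,e^{s\beta(z)}\in\mathcal B_1\qquad(0\le s\le2). \tag{2.3}$$

Given $\phi\in\mathcal B_\vartheta$, define $\phi_j$ by restricting the integral in (2.2) to $[1/j,j]$. Then $\phi_j$ is a constant multiple of $e^{-\beta}$ for an admissible density. On $(0,\infty)$ we have
$$\phi_j\to\phi,\qquad \phi(1)\min\{1,z\}\le\phi_j(z)\le\max\{\phi(1),\phi(z)\}. \tag{2.4}$$

For $f\in\mathcal B_1$, define $\|U\|_f^2=\int f(|\xi|^2)|\widehat U|^2d\xi$.

**Lemma 2.2.** *Let $f\in\mathcal B_1$.*

1. *If $U\in H^1(\mathbb R^n)$, then $\big\||U|\big\|_f\le\|U\|_f$.*
2. *Let $u,v$ vanish outside $\Omega$, with $|u|\le v$. Suppose that $u,v\in H^2(\mathbb R^n)$, or that $u,v\in L^2(\mathbb R^n)$ and $f$ is bounded on $(0,\infty)$. Then $|f(A)u|\le-f(A)v$ a.e. on $\Omega^c$.*

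*Proof.* The operator $t(t+A)^{-1}$ is convolution with an even probability density $p_t$. By (2.1),
$$\|U\|_f^2=c_0\|U\|^2+c_1\|\nabla U\|^2+\frac12\int\!\!\iint p_t(x-y)|U(x)-U(y)|^2\,dx\,dy\,\mu(dt).$$
This proves the first claim. On $\Omega^c$, formula (2.1) gives $f(A)u=-\int p_t*u\,\mu(dt)$, and likewise for $v$. This proves the second. ∎

For a nonzero scalar or vector function $F\in L^2(\mathbb R^n)$, set
$$\angle F=\arcsin\big(\|F\|_{\Omega^c}/\|F\|\big).$$

**Lemma 2.3.**

1. *If $F\ne0$ and $\|F-G\|\le\delta\|F\|$ with $\delta<1$, then $G\neq0$ and $\angle F\le\angle G+\arcsin\delta$.*
2. *Let $T$ be a Fourier multiplier with nonnegative symbol. Let $u,Tu\in L^2(\mathbb R^n)$, with $u=0$ on $\Omega^c$ and $\|Tu\|_{\Omega^c}\le\sin\theta\,\|Tu\|$. Then, for $\sigma\ge0$,*
$$\|(T+\sigma)u\|_\Omega^2\ \ge\ \cos^2\theta\,\|Tu\|^2+2\sigma(Tu,u)+\sigma^2\|u\|^2\ \ge\ \cos^2\theta\,\|(T+\sigma)u\|^2 .$$

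*Proof.* The number $\angle F$ is the spherical distance from $F/\|F\|$ to the set of unit vectors vanishing on $\Omega^c$. The angle between $F$ and $G$ is at most $\arcsin\delta$. The triangle inequality gives the first claim. For the second, expand the right side of
$$\|(T+\sigma)u\|_\Omega^2=\|(T+\sigma)u\|^2-\|Tu\|_{\Omega^c}^2$$
and use $(Tu,u)\ge0$. ∎

### 2.2. Symbol of the tempered operator

**Lemma 2.4.** *The operator (1.2) equals $f(A)$, where $f(z)=z/\phi(z)$ and $\phi\in\mathcal B_{1-\alpha/2}$. Moreover, $f(z)\le z^{\alpha/2}$ for $z>0$, and $f(z)/z^{\alpha/2}\to1$ as $z\to+\infty$. For $n=1$,*
$$\psi(\xi)\ge\tfrac12\alpha(\alpha-1)\,\xi^2(\lambda^2+\xi^2)^{\alpha/2-1}. \tag{2.5}$$

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$. The symbol of $L$ is
$$c_{n,\alpha}\int(1-\cos\xi\cdot y)\,e^{-\lambda|y|}|y|^{-n-\alpha}dy.$$
Rescaling $y$ by $|\xi|$ gives the upper bound and the limit.

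Let $n=1$. Insert $e^{-\lambda r}r^{-1-\alpha}=\Gamma(1+\alpha)^{-1}\int_\lambda^\infty(p-\lambda)^\alpha e^{-pr}dp$ and substitute $t=p^2$. We obtain $\psi(\xi)=\xi^2S(\xi^2)$, where
$$S(z)=\frac{\sin(\pi\alpha/2)}{\pi}\int_0^\infty q(t)\,\frac{t^{\alpha/2-1}}{t+z}\,dt,\qquad q(t)=(1-\lambda t^{-1/2})_+^{\alpha}.$$
Since $q$ increases from $0$ to $1$, the function $S$ is a positive mixture of the functions
$$S_T(z)=\int_T^\infty \frac{t^{\alpha/2-1}}{t+z}\,dt,\qquad T>0.$$

Let $\operatorname{Im}z>0$ and $\omega=(T+z)/|T+z|$. Rotate the path of integration to the ray $t=T+r\omega$. No singularity is crossed, and the integrand is $O(|t|^{\alpha/2-2})$. Hence
$$S_T(z)=\int_0^\infty\frac{(T+r\omega)^{\alpha/2-1}}{r+|T+z|}\,dr .$$
The integrand lies in the convex sector $-\pi(1-\alpha/2)\le\arg\le0$. So do $S_T(z)$ and $S(z)$, and therefore $1/S\in\mathcal B_{1-\alpha/2}$.

For $n\ge2$, polar coordinates show that $f(z)/z$ is a positive multiple of $\int_{\mathbb S^{n-1}}e_1^2S(e_1^2z)\,de$. This lies in the same sector.

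Finally, (1.3) gives $\psi(0)=\psi'(0)=0$ and
$$\psi''(\xi)=2\kappa_\alpha\alpha(\alpha-1)\operatorname{Re}(\lambda+i\xi)^{\alpha-2}\ge\alpha(\alpha-1)(\lambda^2+\xi^2)^{\alpha/2-1}.$$
The right side decreases in $|\xi|$, so two integrations yield (2.5). ∎

## 3. Exterior estimates for non-homogeneous operators

### 3.1. Convex domains

The operator $K$ spreads a function beyond $\Omega$. The next lemma restores the support of a nonnegative function, at a cost that is the same in all the norms $\|\cdot\|_f$.

**Lemma 3.1.** *Let $\eta$ be admissible and $0\le U\in\widetilde H^1(\Omega)$. There is a function $0\le MU\in\widetilde H^1(\Omega)$ such that*
$$\|KU-MU\|_f\le\pi\vartheta\,\|U\|_f\qquad\text{for all }f\in\mathcal B_1 .$$

*Proof.* Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Since $e^{r^2\Delta/2}U(x)=\mathbb E\,U(x+rZ)$, we have
$$(t+A)^{-1}U(x)=\mathbb E\int_0^\infty re^{-tr^2/2}\,U(x+rZ)\,dr .$$
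Define
$$k(r)=r\int_0^\infty\eta(t)e^{-tr^2/2}dt,\qquad K_\zeta U(x)=\int_0^\infty k(r)\,U(x+r\zeta)\,dr .$$
The function $k$ is nonnegative and integrable, and $K=\frac12\mathbb E(K_Z+K_{-Z})$. Put
$$MU=\mathbb E\min\{K_ZU,\,K_{-Z}U\}\ge0 .$$
If $x\notin\overline\Omega$, convexity implies that at most one of the two rays $x\pm r\zeta$ meets $\overline\Omega$. Hence $MU(x)=0$. Furthermore,
$$KU-MU=\tfrac12\,\mathbb E\,\big|K_ZU-K_{-Z}U\big| . \tag{3.1}$$

With $\omega=\zeta\cdot\xi$, the symbol of $\frac12(K_\zeta-K_{-\zeta})$ is
$$i\int_0^\infty k(r)\sin(r\omega)\,dr=i\sqrt{\frac\pi2}\int_0^\infty\eta(t)\,\omega\,t^{-3/2}e^{-\omega^2/(2t)}\,dt .$$
For $\omega\ne0$ we have $\int_0^\infty|\omega|t^{-3/2}e^{-\omega^2/(2t)}dt=\sqrt{2\pi}$. So this symbol has modulus at most $\pi\vartheta$. Minkowski's inequality and Lemma 2.2(1), applied to (3.1), now give the estimate. The choice $f(z)=1+z$ shows that $MU\in H^1(\mathbb R^n)$. ∎

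**Lemma 3.2.** *Let $\eta$ be admissible.*

1. *If $0\le U\in\widetilde H^1(\Omega)$, then $\|\nabla e^KU\|_{\Omega^c}\le\sin(\pi\vartheta)\,\|\nabla e^KU\|$.*
2. *If $U\in L^2(\mathbb R^n)$ vanishes outside $\Omega$, then $\|e^{-K}U\|_{\Omega^c}\le\sin(\pi\vartheta)\,\|e^{-K}U\|$.*

*Proof.* We may assume $U\ne0$. Let $\varepsilon=1/N$. There is a constant $C$, independent of $N$, such that $|e^{\pm\varepsilon\beta}-1\mp\varepsilon\beta|\le C\varepsilon^2$ on $[0,\infty)$. Put
$$\delta=(\pi\vartheta\varepsilon+C\varepsilon^2)\,e^{\varepsilon\beta(0)},$$
and take $N$ so large that $\delta<1$. Note that $N\arcsin\delta\to\pi\vartheta$ as $N\to\infty$.

(1) Define
$$U_N=U,\qquad U_{j-1}=U_j+\varepsilon MU_j,\qquad F_j=\nabla e^{j\varepsilon K}U_j .$$
Every $U_j$ is a nonnegative element of $\widetilde H^1(\Omega)$. With $s=(j-1)\varepsilon$,
$$F_j-F_{j-1}=\nabla e^{sK}\big[(e^{\varepsilon K}-I-\varepsilon K)U_j+\varepsilon(KU_j-MU_j)\big].$$
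We have $\|\nabla e^{sK}V\|=\|V\|_f$ for $f=ze^{2s\beta}$, and $f\in\mathcal B_1$ by (2.3). Lemma 3.1 therefore gives
$$\|F_j-F_{j-1}\|\le(C\varepsilon^2+\pi\vartheta\varepsilon)\,\|\nabla e^{sK}U_j\|\le\delta\|F_j\| .$$
Since $F_0=\nabla U_0$ vanishes on $\Omega^c$, Lemma 2.3(1) yields $\angle F_N\le N\arcsin\delta$. The function $F_N=\nabla e^KU$ does not depend on $N$, so we may let $N\to\infty$.

(2) By density we may assume $U\in\widetilde H^1(\Omega)$. For $0\le s\le1$ and $0\ne V\in\widetilde H^1(\Omega)$, we claim that
$$\angle\, e^{-sK}V\le\angle\, e^{-sK}|V| . \tag{3.2}$$
Indeed, replacing $V$ by $|V|$ does not decrease the norm on $\Omega^c$, by Lemma 2.2(2) with $f=e^{-s\beta}$. It does not increase the norm on $\mathbb R^n$, by Lemma 2.2(1) with $f=e^{-2s\beta}$.

Now define
$$U_N=|U|,\qquad V_j=U_j-\varepsilon MU_j,\qquad U_{j-1}=|V_j|,\qquad F_j=e^{-j\varepsilon K}U_j .$$
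With $s=(j-1)\varepsilon$,
$$F_j-e^{-sK}V_j=e^{-sK}\big[(e^{-\varepsilon K}-I+\varepsilon K)U_j-\varepsilon(KU_j-MU_j)\big].$$
By Lemma 3.1 with $f=e^{-2s\beta}$, this has norm at most $\delta\|F_j\|$. Lemma 2.3(1) and (3.2) give $\angle F_j\le\angle F_{j-1}+\arcsin\delta$. Since $\angle F_0=0$, we conclude that
$$\angle\, e^{-K}U\le\angle F_N\le N\arcsin\delta\to\pi\vartheta. \qquad ∎$$

The second part of the lemma gives full regularity for operators of order less than one. No scaling condition on the symbol and no smoothness of the boundary is needed.

**Theorem 3.3.** *Let $0<\vartheta<1/2$, $\phi\in\mathcal B_\vartheta$ and $\sigma\ge0$, and let $\Omega$ be any open convex set. Put*
$$X=\{v\in L^2(\mathbb R^n): v=0\text{ on }\Omega^c,\ \|v\|_\phi<\infty\}.$$
*Suppose that $g\in L^2(\Omega)$ and that $u\in X$ solves $\phi(A)u+\sigma u=g$ weakly, with test space $X$. Then $\phi(A)u\in L^2(\mathbb R^n)$, and*
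$$\|\phi(A)u\|_{\Omega^c}\le\sin(\pi\vartheta)\|\phi(A)u\|,\qquad \|(\phi(A)+\sigma)u\|\le\frac{\|g\|_\Omega}{\cos(\pi\vartheta)} .$$

*Proof.* Put $g_1=g+(1-\sigma)u$. The operator $\phi_j(A)$ is bounded and nonnegative. So there is $u_j\in L^2(\mathbb R^n)$, vanishing on $\Omega^c$, with $(\phi_j(A)+1)u_j=g_1$ in $\Omega$.

By Lemmas 3.2(2) and 2.3(2), both $u_j$ and $\phi_j(A)u_j$ are bounded in $L^2(\mathbb R^n)$. Let $\tilde u$ and $F$ be their weak limits along a subsequence. Testing with Schwartz functions and using (2.4) shows that $F=\phi(A)\tilde u$. Thus $\tilde u\in X$ solves $\phi(A)\tilde u+\tilde u=g_1$ in $\Omega$. The function $u$ solves the same problem, so $u=\tilde u$ by uniqueness. Hence $\phi(A)u\in L^2(\mathbb R^n)$.

Now (2.4) and dominated convergence give $\phi_j(A)u\to\phi(A)u$ in $L^2$. The first inequality follows from Lemma 3.2(2), and the second from Lemma 2.3(2). ∎

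### 3.2. Products of balls

For operators of order greater than one, taking the modulus of $u$ can increase the relevant norm. In a ball we can instead take the modulus of the radial derivative, viewed as a function in two more dimensions.

We use Bochner's identity [20, Chapter IV, Theorem 3.10] in the following form. Let $P$ be a homogeneous harmonic polynomial of degree $\ell$ on $\mathbb R^n$. Then
$$h(A)\big[P(x)v(|x|)\big]=P(x)\,\tilde v(|x|), \tag{3.3}$$
where $\tilde v$ is the radial profile of $h(A)[v(|\cdot|)]$ computed in $\mathbb R^{n+2\ell}$. For $n=1$ the polynomials are $1$ and $x$, and (3.3) follows from the cosine and sine transforms.

**Lemma 3.4.** *Let $B\subset\mathbb R^n$ be a ball, $\eta$ an admissible density, and $m\ge0$. For all $u\in C_0^\infty(B)$,*
$$\big\|(A+m)e^{\beta(A+m)}u\big\|_{B^c}\le\sin(\pi\vartheta)\,\big\|A\,e^{\beta(A+m)}u\big\| .$$

*Proof.* Let $B=\{|x|<R\}$. In this proof $K$ denotes $\beta(A+m)$, which corresponds to the admissible density $\eta(\cdot-m)$. The function $f(z)=(z+m)e^{\beta(z+m)}$ belongs to $\mathcal B_1$, by (2.3) and translation.

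*Reduction to radial functions.* Approximate $u$ in $H^2$ by polynomials multiplied by a fixed radial cutoff. Each approximant is a finite sum of terms $P(x)v(|x|)$, where the solid harmonics $P$ are orthonormal on the unit sphere. By (3.3), the squares of both norms split into the corresponding sums. It therefore suffices to treat a smooth radial $u$ in an arbitrary dimension $d\ge1$.

*A monotone majorant.* Put
$$U(r)=-\frac{u'(r)}r,\qquad u^*(r)=\int_r^\infty|u'(\rho)|\,d\rho .$$
Then $|u|\le u^*$, and $\nabla u^*=-x|U|$ is Lipschitz. In particular, $u^*\in\widetilde H^2(B)$. The operator $e^K$ preserves positivity, so Lemma 2.2(2) gives, on $B^c$,
$$|f(A)u|\le-f(A)u^*=-Ae^Ku^*-m\,e^Ku^*\le-Ae^Ku^* . \tag{3.4}$$

*Passage to dimension $d+2$.* Regard $U$ as a radial function on $\mathbb R^{d+2}$. In that space, put $W=e^K|U|$ and $W_0=e^KU$. Both are bounded and belong to $H^1(\mathbb R^{d+2})$. Identity (3.3) with $P=x_i$ gives $e^K\nabla u^*=-xW$ in $\mathbb R^d$. Hence
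$$Ae^Ku^*=\operatorname{div}(xW)=d\,W+rW',$$
and similarly $Ae^Ku=d\,W_0+rW_0'$.

We have the identity
$$(d\,W+rW')^2r^{d-1}-(W')^2r^{d+1}=d\,(r^dW^2)' .$$
Integrating it over $(\rho,\infty)$ gives
$$\int_\rho^\infty(d\,W+rW')^2r^{d-1}dr=\int_\rho^\infty(W')^2r^{d+1}dr-d\,\rho^dW(\rho)^2\qquad(\rho\ge0). \tag{3.5}$$
The same holds for $W_0$. Consequently,
$$\begin{aligned}
\int_R^\infty|f(A)u|^2r^{d-1}dr&\le\int_R^\infty(W')^2r^{d+1}dr\\
&\le\sin^2(\pi\vartheta)\int_0^\infty(W')^2r^{d+1}dr\\
&\le\sin^2(\pi\vartheta)\int_0^\infty(W_0')^2r^{d+1}dr\\
&=\sin^2(\pi\vartheta)\int_0^\infty|Ae^Ku|^2r^{d-1}dr .
\end{aligned}$$
The first line uses (3.4) and (3.5) with $\rho=R$. The second is Lemma 3.2(1) for $|U|$ in the ball of $\mathbb R^{d+2}$. The third is Lemma 2.2(1) for the function $ze^{2\beta(z+m)}\in\mathcal B_1$. The last is (3.5) for $W_0$ with $\rho=0$. ∎

**Theorem 3.5.** *Let $0<\vartheta<1/2$, $\phi\in\mathcal B_\vartheta$ and $f(z)=z/\phi(z)$. Let $\Omega=B_1\times\dots\times B_p$, where $B_i\subset\mathbb R^{n_i}$ is a ball and $n_i\ge1$. For all $u\in C_0^\infty(\Omega)$ and $\sigma\ge0$,*
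$$\|f(A)u\|_{\Omega^c}\le\sin(\pi\vartheta)\|f(A)u\|,\qquad\|(f(A)+\sigma)u\|\le\frac{\|(f(A)+\sigma)u\|_\Omega}{\cos(\pi\vartheta)} .$$

*Proof.* By (2.4), the functions $z/\phi_j(z)$ converge to $f(z)$ and are bounded by $\max\{1,z\}/\phi(1)$. It is therefore enough to take $f(z)=ze^{\beta(z)}$ with an admissible density.

Write $x=(x_1,\dots,x_p)$ and $A=A_1+\dots+A_p$. Fix $i$, and take the Fourier transform in all the variables except $x_i$, with dual variable $\xi'$. Apply Lemma 3.4 with $m=|\xi'|^2$ and integrate in $\xi'$. This gives
$$\|f(A)u\|^2_{\{x_i\notin B_i\}}\le\sin^2(\pi\vartheta)\,\|A_ie^{\beta(A)}u\|^2 .$$
The sets $\{x_i\notin B_i\}$ cover $\Omega^c$, and $\sum_i|\xi_i|^4\le|\xi|^4$. Summing over $i$ proves the first inequality. Lemma 2.3(2) gives the second. ∎

## 4. Regularity estimate for the tempered fractional problem

### 4.1. The best constant

**Lemma 4.1.** *Let $0<\alpha<2$ and $f\in\mathcal B_1$, and suppose that $f(z)/z^{\alpha/2}\to c>0$ as $z\to+\infty$. For every nonempty open convex set $\Omega\ne\mathbb R^n$,*
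$$\sup_{0\ne u\in C_0^\infty(\Omega)}\frac{\|f(A)u\|_{\Omega^c}}{\|f(A)u\|}\ge\sin\frac{\pi\alpha}2 .$$

*Proof.* Take a ball in $\Omega$ that touches the boundary. Choose coordinates so that it touches at the origin and $\Omega\subset\Pi=\{x_1>0\}$, where $x_1$ is the first coordinate. If $u\in C_0^\infty(\Pi)$, then $u(\cdot/\varepsilon)$ is supported in this ball for small $\varepsilon$.

The symbols $\varepsilon^\alpha f(|\xi|^2/\varepsilon^2)$ converge to $c|\xi|^\alpha$ and are bounded by $C(1+|\xi|^\alpha)$ for $\varepsilon\le1$. So it suffices to treat $A^{\alpha/2}$ on $\Pi$. Taking $u=v(x_1)\chi(x'/R)$ with $R\to\infty$ reduces this further to $n=1$.

Let $w\in L^2(\mathbb R)$ vanish on $(-\infty,0)$. For $\delta>0$, the function $v_\delta=(\delta+\partial_x)^{-\alpha}w$ belongs to $\widetilde H^\alpha(0,\infty)$. As $\delta\to0$,
$$A^{\alpha/2}v_\delta\to\cos\frac{\pi\alpha}2\,w+\sin\frac{\pi\alpha}2\,Hw\qquad\text{in }L^2(\mathbb R),$$
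where $H$ is the Hilbert transform. The limit has norm $\|w\|$. At a point $-y<0$ it equals
$$-\frac{\sin(\pi\alpha/2)}\pi\int_0^\infty\frac{w(x)}{x+y}\,dx .$$
By Hilbert's inequality and the optimality of its constant, the kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. The claim follows. ∎

**Theorem 4.2** (Sharp regularity estimate). *Let $1<\alpha<2$, $\lambda\ge0$ and $\sigma\ge0$. Let $\Omega$ be an interval or, more generally, a product of balls. Every solution $u\in\widetilde H^\alpha(\Omega)$ of (1.1) satisfies*
$$\cos^2\frac{\pi\alpha}2\,\|Lu\|^2+2\sigma(Lu,u)+\sigma^2\|u\|^2\le\|g\|^2_\Omega, \tag{4.1}$$
*and hence*
$$\|(L+\sigma)u\|\le2\kappa_\alpha\|g\|_\Omega . \tag{4.2}$$
*For each fixed $\Omega$, $\lambda$ and $\sigma$, the constant in (4.2) cannot be decreased.*

*Proof.* By Lemma 2.4, Theorem 3.5 applies with $\vartheta=1-\alpha/2$. Its first inequality extends to $\widetilde H^\alpha(\Omega)$ by density, since $L:H^\alpha\to L^2$ is bounded. We have $\cos(\pi\vartheta)=1/(2\kappa_\alpha)$, so Lemma 2.3(2) gives (4.1) and (4.2). Lemma 4.1, applied to $f+\sigma$, gives optimality. ∎

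**Remark 4.1.** The Crank–Nicolson step of [4] has the form $\tau^{-1}u+\frac12(L+\sigma)u=g$. For a strong solution, expanding $\|g\|_\Omega^2$ and using (4.2) gives
$$\tau^{-2}\|u\|^2+\tau^{-1}\big((L+\sigma)u,u\big)+\frac1{16\kappa_\alpha^2}\|(L+\sigma)u\|^2\le\|g\|_\Omega^2\qquad\text{for every }\tau>0 .$$

**Remark 4.2.** Let $n=1$ and $\sigma\ge\lambda^\alpha$. By (2.5), $\psi+\sigma\ge\frac12\alpha(\alpha-1)(\lambda^2+\xi^2)^{\alpha/2}$. Thus (4.2) controls the tempered seminorm used in [4]:
$$\big\|(\lambda^2+\xi^2)^{\alpha/2}\widehat u\big\|\le\frac{4\kappa_\alpha}{\alpha(\alpha-1)}\,\|g\|_\Omega .$$

### 4.2. Strong solutions on an interval

Let $\Omega=(a,b)$. In [4] the solution is assumed to lie only in $H^\alpha(\Omega)\cap\widetilde H^{\alpha/2}(\Omega)$. We show that such a solution is strong, and we determine which data produce one. The argument is the classical factorization method [9, 13].

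First we note coercivity. If $u$ is supported in $[a,b]$, then $|\widehat u|^2\le(b-a)\|u\|^2/(2\pi)$. So the frequencies $|\xi|\le\pi/(2(b-a))$ carry at most half of $\|u\|^2$. Together with (2.5), this shows that $L+\sigma$ is coercive on $\widetilde H^{\alpha/2}(\Omega)$ for every $\sigma\ge0$. Hence (1.1) has a unique weak solution.

Choose $\chi_a\in C_0^\infty(-\infty,b)$ and $\chi_b\in C_0^\infty(a,\infty)$, equal to $1$ near $a$ and near $b$ respectively, with $\chi_a+\chi_b=1$ on $[a,b]$. Put
$$s_a=\chi_a\,(x-a)_+^{\alpha/2}e^{-(x-a)},\qquad s_b=\chi_b\,(b-x)_+^{\alpha/2}e^{-(b-x)} .$$

**Theorem 4.3.** *Let $1<\alpha<2$ and $\lambda,\sigma\ge0$. The weak solutions of (1.1) on $(a,b)$ with data in $L^2(\Omega)$ form the space*
$$\widetilde H^\alpha(\Omega)\oplus\operatorname{span}\{s_a,s_b\}.$$
*Such a solution belongs to $H^\alpha(\Omega)$ if and only if it is strong, and then it satisfies (4.1) and (4.2). The corresponding data form a closed subspace of $L^2(\Omega)$ of codimension two.*

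*Proof.* Take $a=0$. Put $\Lambda_\pm=(1\pm\partial_x)^{\alpha/2}$ and $\Lambda=\Lambda_-\Lambda_+$. The operators $\Lambda_+^{\pm1}$ preserve support in $[0,\infty)$, and $\Lambda_-^{\pm1}$ preserve support in $(-\infty,0]$.

By (1.3), the symbol of $L-\Lambda$ is $O(1+|\xi|^{\alpha-1})$. The commutator $[\Lambda,\chi_a]$ also has order $\alpha-1$. Since $\alpha-1<\alpha/2$, both operators map $H^{\alpha/2}$ into $L^2$.

Let $u$ be a weak solution. The preceding facts show that $\Lambda(\chi_au)=h$ on $(0,\infty)$ for some $h\in L^2(\mathbb R)$. The function $w=\Lambda_+(\chi_au)\in L^2$ is supported in $[0,\infty)$, and $w-\Lambda_-^{-1}h$ is supported in $(-\infty,0]$. Hence
$$w=\mathbf 1_{x>0}\,\Lambda_-^{-1}h,\qquad \Lambda_-^{-1}h\in H^{\alpha/2}(\mathbb R).$$
Since $1/2<\alpha/2<1$, subtracting the trace at $0$ gives
$$w=c\,\mathbf 1_{x>0}e^{-x}+w_0,\qquad w_0\in\widetilde H^{\alpha/2}(0,\infty).$$
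Apply $\Lambda_+^{-1}$ and use
$$\Lambda_+^{-1}(\mathbf 1_{x>0}e^{-x})=\frac{x_+^{\alpha/2}e^{-x}}{\Gamma(1+\alpha/2)} . \tag{4.3}$$
We find that $\chi_au$ differs from a multiple of $s_a$ by an element of $\widetilde H^\alpha(\Omega)$. The endpoint $b$ is treated in the same way.

Conversely, on $(0,\infty)$ the function $\Lambda_-(\mathbf 1_{x>0}e^{-x})$ equals $\Lambda_-$ applied to an $H^2(\mathbb R)$ extension of $e^{-x}|_{x>0}$. By (4.3), it follows that $Ls_a\in L^2(\Omega)$, and likewise $Ls_b\in L^2(\Omega)$. This identifies the solution space.

The function $x^{\alpha/2}$ lies in $H^\nu(0,1)$ only for $\nu<(\alpha+1)/2$, and $(\alpha+1)/2<\alpha$. So the sum is direct, and $u\in H^\alpha(\Omega)$ exactly when the coefficients of $s_a$ and $s_b$ vanish.

The map $u\mapsto g$ is a bijection from the solution space onto $L^2(\Omega)$. The image of $\widetilde H^\alpha(\Omega)$ therefore has codimension two. It is closed, because (4.1), (2.5) and coercivity give $\|u\|_{H^\alpha}\le C\|g\|_\Omega$ for $u\in\widetilde H^\alpha(\Omega)$. ∎

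**Remark 4.3.** Theorems 4.2 and 4.3 prove [4, Lemma 3.5] for all $\sigma\ge0$. They also show its limitation. An Aubin–Nitsche argument needs the estimate for arbitrary $L^2$ data, whereas it is available only for data satisfying two linear conditions.

## 5. Examples

The classes $\mathcal B_\vartheta$ and $\{1/\phi:\phi\in\mathcal B_\vartheta\}$ are closed under sums and convergent positive mixtures, because sectors are convex. This makes the hypotheses of Section 3 easy to check.

**Example 5.1** (Relativistic operators). Let $f(z)=(z+m^2)^{\alpha/2}-m^\alpha$ with $1<\alpha<2$ and $m\ge0$. Then
$$\frac{f(z)}z=\frac\alpha2\int_0^1(m^2+tz)^{\alpha/2-1}dt ,$$
so $z/f(z)\in\mathcal B_{1-\alpha/2}$. By Theorem 3.5 and Lemma 4.1, the best constant on any product of balls is $2\kappa_\alpha$, for every mass $m$.

**Example 5.2** (Mixed orders above one). Let $f(A)=\sum_ic_iA^{\alpha_i/2}$, with finitely many $c_i>0$ and $1<\alpha_i\le2$. Suppose that the smallest exponent $\alpha$ is less than $2$. Theorem 3.5 holds with the constant $2\kappa_\alpha$, independently of the coefficients. This includes the mixed local and nonlocal operator $-\Delta+c(-\Delta)^{\alpha/2}$.

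**Example 5.3** (Orders below one). Let $\phi(A)=\sum_ic_iA^{\alpha_i/2}$, with finitely many $c_i>0$ and $0<\alpha_i<1$, and let $\alpha$ be the largest exponent. Theorem 3.3 applies to all weak solutions with $L^2$ data on every convex domain. Its constant $1/\cos(\pi\alpha/2)$ is optimal when $\Omega\neq\mathbb R^n$, by Lemma 4.1. More generally, any measurable $0\le\eta\le\vartheta<1/2$ may be used in (2.2). The effective order of the operator may thus oscillate between $0$ and $2\vartheta$ over infinitely many scales.

**Example 5.4** (The borderline order). Suppose that $f\in\mathcal B_1$ and $f(z)/\sqrt z\to c>0$ as $z\to+\infty$. By Lemma 4.1, no estimate $\|f(A)u\|\le C\|f(A)u\|_\Omega$ holds on $C_0^\infty(\Omega)$ for any convex $\Omega\ne\mathbb R^n$. So the restriction $\vartheta<1/2$ is necessary in both Theorem 3.3 and Theorem 3.5.

## 6. Conclusions

For strong solutions of the tempered problem with $1<\alpha<2$ on a product of balls, passing from $L^2(\Omega)$ to $L^2(\mathbb R^n)$ costs exactly the factor $2\kappa_\alpha$. This factor is unaffected by the tempering, the time step, the size of the domain and the dimension. The proof uses only a bound on the argument of the symbol, and so it covers a large class of non-homogeneous operators.

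For symbols in $\mathcal B_\vartheta$ with $\vartheta<1/2$, the estimate holds on every convex domain and for every weak solution with $L^2$ data. We have not proved (1.4) for the tempered operator on an arbitrary convex domain in dimension $n\ge2$. Lemmas 3.1 and 3.2 hold there, but the monotone majorant in Lemma 3.4 relies on radial symmetry. Whether the same constant holds in that generality remains open.
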